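# How Fast Can Sparse DEIM Converge? A Trace Bound That Is Sharp for Mobile Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data assimilated sparse DEIM (DAS-DEIM) tracks a dynamical system using $n$ point sensors and $m>n$ modes. Its known convergence guarantee requires the kernel ODE to contract in every direction. We ask how far sensor placement can weaken this requirement when the data are exact and the attractor lies in the span of the modes. We prove a lower bound on the convergence exponent for all fixed sensors and all prescribed piecewise smooth sensor paths. The bound is an ergodic average of the mean eigenvalue of the Jacobian compressed to the kernel. If the sensors have two nondegenerate degrees of freedom, periodic paths come arbitrarily close to the bound whenever it is negative. This gives a necessary and sufficient condition for the existence of a path with local exponential convergence. For quadratic systems, the initial error may have any prescribed size. In particular, one sensor moving fast enough inside an arbitrarily small patch tracks the truncated Navier–Stokes equations on the sphere, and we find its optimal rate exactly.

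## 1. Introduction

When a field is reconstructed from point measurements, modes are usually much cheaper than sensors. The sparse discrete empirical interpolation method (S-DEIM) of Farazmand [9] is designed for this situation. With $n$ sensors and $m>n$ modes, the measurements determine the expansion coefficients up to a kernel vector with $k=m-n$ components. DAS-DEIM estimates this vector by integrating a $k$-dimensional *kernel ODE*, which minimizes the instantaneous residual of the governing equations.

Theorem 4 of [9] gives exponential convergence under a one-sided Lipschitz condition. In effect, the *largest* eigenvalue of the symmetrized Jacobian of the kernel ODE must be negative. That paper closes by asking for necessary and sufficient conditions for convergence, and for a sensor placement tailored to DAS-DEIM.

We address the two questions together by letting the placement depend on time. Let $J$ be the Jacobian of the dynamics in the span of the modes, and let $P(\mathbf s)$ be the orthogonal projection onto the kernel when the sensors are at $\mathbf s$. The decisive quantity is

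$$
\rho_*=\max_{\mu}\ \inf_{\mathbf s}\ \frac1k\int \operatorname{tr}\big(P(\mathbf s)J\big)\,d\mu, \tag{1.1}
$$

where $\mu$ ranges over the invariant probability measures on the attractor and $\mathbf s$ over the allowed configurations. Thus the *mean* eigenvalue replaces the largest one. As in [9, Theorem 4], the data are exact and the attractor lies in the span of the modes. Our results are the following.

1. **Lower bound.** No prescribed sensor path, fixed or moving, makes the error decay like $e^{\rho t}$ with $\rho<\rho_*$ for all trajectories on the attractor. The obstruction affects almost every initial guess (Theorem 1).
2. **Sensor motion rotates the error.** Under a nondegeneracy assumption on two degrees of freedom, loops in an arbitrarily small neighborhood approximately rotate any kernel direction into any other (Theorem 2).
3. **Sharpness.** Under the same assumption, every $\rho$ with $\rho_*<\rho<0$ is achieved by a periodic path. The convergence is local in general. For quadratic vector fields, it holds on any prescribed ball (Theorem 3).
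4. **Examples.** For the $m$-mode Navier–Stokes equations on the sphere with viscosity $\nu$ and one vorticity sensor, $\rho_*=-\nu(m+1)/2$ for every steady forcing. For Lorenz96 with $N\ge7$ sites and all $N$ modes, two sensors moving along the trigonometric interpolant suffice. At forcing $F=8$, sensors fixed at sites must number at least $N/9$.

The lower bound concerns DAS-DEIM, not every possible estimator. Its sharpness requires mobile sensors, which extends the setting of [9]. Our paths may be very fast, and Proposition 2 shows that high speed can be unavoidable in a small patch.

### 1.1. Related work

DEIM is due to Chaturantabut and Sorensen [5], and sensor placement by pivoted QR to Drmač and Gugercin [8]. After [9], Farazmand [10] proposed estimating the kernel vector with recurrent networks. We know of no published necessary and sufficient condition for the convergence of DAS-DEIM, or formula for its best rate.

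With a complete basis and fixed sensors, DAS-DEIM is the synchronization scheme of Pecora and Carroll [19]. For Lorenz96, Law et al. [14, Theorem 4.5] prove its convergence when two of every three sites are observed. They also show numerically that adaptive, nonlocal observations reduce the amount of data needed by related filters.

Mobile sensors for nudging were studied computationally in [11, 13]. The closest rigorous result in data assimilation is that of Biswas, Bradshaw and Jolly [3]. They prove synchronization for the two-dimensional Navier–Stokes equations, without truncation, when a finely resolved window sweeps the whole domain fast enough. Moving observations are also used to obtain time-averaged observability [7, 16] and to maximize a reconstruction stability constant [17]. In nudging, a moving sensor damps the error wherever it goes. The mechanism here is different, since in DAS-DEIM the motion itself preserves the norm of the error.

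We borrow two ideas. The first is that fast oscillations or rotations can stabilize a linear system of negative trace. It goes back to Meerkov [15] and Arnold, Crauel and Wihstutz [2]; see also [6]. In those works, the designer adds the oscillating or rotating term to the equation. The second is that a moving projection generates holonomy, which is familiar from adiabatic and Zeno dynamics in quantum mechanics [4, 12, 21, 22]. We show that the very constrained motion of point sensors generates enough holonomy, regardless of $m$, and we identify the resulting optimal rate for nonlinear systems.

### 1.2. Outline

Section 2 formulates DAS-DEIM along a sensor path. Section 3 proves the lower bound, and section 4 proves its sharpness. Section 5 treats three examples analytically. Section 6 lists open problems.

## 2. Preliminaries and set-up

### 2.1. Modes and sensors

Let $\Omega$ be a connected smooth manifold without boundary, such as an open domain, a circle or a sphere. The modes $\phi_1,\dots,\phi_m$ are smooth functions on $\Omega$, orthonormal with respect to a measure $\lambda$. The counting measure on a grid gives the setting of [9]. We write $\boldsymbol\phi=(\phi_1,\dots,\phi_m)^\top$ and identify the field $\langle\mathbf c,\boldsymbol\phi(\cdot)\rangle$ with its coefficient vector $\mathbf c\in\mathbb R^m$.

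**Assumption 1.** The true state solves $\dot{\mathbf c}=\mathbf g(\mathbf c)$, where $\mathbf g\in C^1(\mathbb R^m,\mathbb R^m)$, and lies in a nonempty compact invariant set $\mathcal A$. The observations are exact.

This assumption is in force throughout. In the notation of [9], $\mathbf g(\mathbf c)=\Phi^\top\mathbf f(\Phi\mathbf c)$, and the attractor is contained in the range of the basis matrix $\Phi$. We write $J=D\mathbf g$.

A configuration of $n<m$ sensors is a point $\mathbf s=(s_1,\dots,s_n)\in\Omega^n$. The observations are $\mathbf y=C(\mathbf s)\mathbf c$, where $C(\mathbf s)$ has rows $\boldsymbol\phi(s_i)^\top$. This is the matrix $S^\top\Phi$ of [9].

Each sensor is either fixed or mobile. The set $\mathcal M$ of allowed configurations is a nonempty connected open subset of a product of copies of $\Omega$, one for each mobile sensor. It is a single point if all sensors are fixed. We require $C$ to have rank $n$ on $\mathcal M$. Table 1 collects the associated notation.

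*Table 1. Notation.*

| Symbol | Description |
|---|---|
| $W(\mathbf s)$ | Kernel of $C(\mathbf s)$, of dimension $k=m-n$ |
| $\Sigma(\mathbf s)$ | Unit sphere of $W(\mathbf s)$ |
| $C^+=C^\top(CC^\top)^{-1}$ | Pseudoinverse of $C$ |
| $P=I-C^+C$ | Orthogonal projection onto $W$ |
| $Z\in\mathbb R^{m\times k}$ | Kernel matrix: $Z^\top Z=I$ and $ZZ^\top=P$ |
| $\tau(\mathbf s,\mathbf c)=\frac1k\operatorname{tr}(P(\mathbf s)J(\mathbf c))$ | Mean eigenvalue of $Z^\top J(\mathbf c)Z$ |

### 2.2. DAS-DEIM along a sensor path

A *sensor path* is a continuous, piecewise smooth map $\mathbf s:[0,\infty)\to\mathcal M$. Fixed placements are constant paths.

We first recall Kato's parallel transport [12]. Differentiating $P^2=P$ along a path gives $P\dot PP=0$ and $[[\dot P,P],P]=\dot P$. Since $[\dot P,P]$ is skew-symmetric, the solution of $\dot U=[\dot P,P]U$, $U(0)=I$, is orthogonal. Moreover, $U^\top PU$ is constant. Hence $U(t)$ restricts to an isometry
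$$\Gamma_t:W(\mathbf s(0))\to W(\mathbf s(t)),$$
and $\mathbf v(t)=\Gamma_t\mathbf v(0)$ solves

$$
\dot{\mathbf v}=\dot P\mathbf v. \tag{2.1}
$$

Transport does not depend on how the path is parametrized, and reversing the path inverts it. We use the kernel matrices $Z(t)=\Gamma_tZ(0)$, which satisfy $Z^\top\dot Z=0$.

The S-DEIM reconstruction is $\tilde{\mathbf c}=C^+\mathbf y+Z\boldsymbol\xi$ with $\boldsymbol\xi\in\mathbb R^k$. Following [9], we start from an initial guess $\boldsymbol\xi(0)$ and choose $\dot{\boldsymbol\xi}$ to minimize $\|\dot{\tilde{\mathbf c}}-\mathbf g(\tilde{\mathbf c})\|$ at each instant.

**Lemma 1 (Kernel ODE and error equation).** *The minimizer is*

$$
\dot{\boldsymbol\xi}=Z^\top\mathbf g(\tilde{\mathbf c})-Z^\top\dot C^\top(CC^\top)^{-1}\mathbf y. \tag{2.2}
$$

*The error $\mathbf e=\tilde{\mathbf c}-\mathbf c$ equals $Z\boldsymbol\eta$, where $\boldsymbol\eta=\boldsymbol\xi-Z^\top\mathbf c$ solves*

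$$
\dot{\boldsymbol\eta}=Z^\top\big[\mathbf g(\mathbf c+Z\boldsymbol\eta)-\mathbf g(\mathbf c)\big]. \tag{2.3}
$$

*Proof.* The normal equations are $Z^\top\dot{\tilde{\mathbf c}}=Z^\top\mathbf g(\tilde{\mathbf c})$. Expanding the left side and using $Z^\top C^\top=0$ and $Z^\top\dot Z=0$ gives (2.2). Since $\mathbf c=C^+\mathbf y+ZZ^\top\mathbf c$, we have $\mathbf e=Z\boldsymbol\eta$. Therefore $\dot{\boldsymbol\eta}=Z^\top\dot{\mathbf e}$, and the normal equations give (2.3). ∎

For fixed sensors, (2.2) is the kernel ODE of [9]. For mobile sensors, it still involves no derivative of the data.

### 2.3. Convergence rates

**Definition 1 (Achievable rate).** A sensor path *achieves the rate $\rho<0$ with radius $R\in(0,\infty]$* if there is a constant $K$ such that
$$\|\mathbf e(t)\|\le Ke^{\rho t}\|\mathbf e(0)\|,\qquad t\ge0,$$
for every $\mathbf c(0)\in\mathcal A$ and every initial guess with $\|\mathbf e(0)\|<R$. It *achieves the rate $\rho$* if this holds for some $R>0$.

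The same path must work for all trajectories, so it cannot depend on the unknown state.

Let $\mathcal I$ be the set of invariant Borel probability measures on $\mathcal A$. It is nonempty, convex and weak-∗ compact. Formula (1.1) reads

$$
\rho_*=\max_{\mu\in\mathcal I}\ \inf_{\mathbf s\in\mathcal M}\int\tau(\mathbf s,\mathbf c)\,d\mu(\mathbf c). \tag{2.4}
$$

The maximum exists because an infimum of continuous functions is upper semicontinuous.

**Remark 1.** The one-sided Lipschitz constant in [9, Theorem 4] is defined by a supremum over all pairs of states. Read literally, it is never negative, since a difference annihilated by the projection contributes zero. The proof there uses only differences in the kernel, and we interpret the hypothesis accordingly. It then requires the largest eigenvalue of the symmetric part of $Z^\top JZ$ to be uniformly negative. That eigenvalue is at least $\tau$, so the hypothesis implies $\rho_*<0$.

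## 3. A lower bound for all sensor paths

The sensor velocity does not appear in (2.3). Consequently, the rate at which (2.3) contracts volumes does not depend on it. Given a path and a true trajectory, define
$$\Theta(t)=\int_0^t\tau(\mathbf s(t'),\mathbf c(t'))\,dt'.$$
Below, the statement $\mathbf e(t)\to0$ includes existence of the solution for all $t\ge0$.

**Lemma 2.** *Fix a sensor path and a trajectory in $\mathcal A$.*

*(a) For Lebesgue almost every initial guess, $\mathbf e(t)\to0$ implies*
$$\liminf_{j\to\infty,\ j\in\mathbb N}\ \frac{\log\|\mathbf e(j)\|-\Theta(j)}{j}\ge0 .$$

*(b) If $\tau\ge0$ on $\mathcal M\times\mathbb R^m$, the initial guesses with $\mathbf e(t)\to0$ form a null set.*

*Proof.* The initial guess differs from $\boldsymbol\eta(0)$ by a translation, so we work with $\boldsymbol\eta(0)$. The solution map $\Psi_t$ of (2.3) is a $C^1$ diffeomorphism from its open domain onto its image. Liouville's formula gives

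$$
\det D\Psi_t=\exp\Big(k\int_0^t\tau(\mathbf s,\mathbf c+\mathbf e)\,dt'\Big). \tag{3.1}
$$

(a) Fix $\epsilon>0$. Choose $\delta>0$ such that $\|J(\mathbf c+\mathbf v)-J(\mathbf c)\|_2\le\epsilon$ whenever $\mathbf c\in\mathcal A$ and $\|\mathbf v\|\le\delta$. For $l\in\mathbb N$, let $E_l$ be the compact set of initial values whose solutions satisfy $\|\boldsymbol\eta\|\le l$ on $[0,l]$ and $\|\boldsymbol\eta\|\le\delta$ on $[l,\infty)$. Every convergent solution starts in some $E_l$.

By (3.1), there is $\kappa_l>0$ such that
$$\det D\Psi_t\ge\kappa_l\,e^{k(\Theta(t)-\epsilon t)}\quad\text{on }E_l,\qquad t\ge0.$$
Let $E_{l,j}$ be the subset of $E_l$ on which $\|\Psi_j\|\le e^{\Theta(j)-2\epsilon j}$. If $\omega_k$ is the volume of the unit ball in $\mathbb R^k$, a change of variables gives
$$\operatorname{vol}(E_{l,j})\le\omega_k\kappa_l^{-1}e^{-k\epsilon j}.$$
These volumes are summable in $j$. By the Borel–Cantelli lemma, almost every point of $E_l$ lies in only finitely many $E_{l,j}$. For such points, the limit inferior is at least $-2\epsilon$. Taking all $l$ and a sequence $\epsilon\to0$ proves (a).

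(b) Now $\det D\Psi_t\ge1$. For any $\delta>0$, the set where $\|\Psi_j\|\le\delta$ for all $j\ge l$ therefore has volume at most $\omega_k\delta^k$. These sets increase with $l$, and their union contains the initial value of every convergent solution. Let $\delta\to0$. ∎

**Theorem 1 (Lower bound).** *For every sensor path there is $\mathbf c(0)\in\mathcal A$ such that, for almost every initial guess, either the error does not tend to zero or*
$$\limsup_{t\to\infty}\frac1t\log\|\mathbf e(t)\|\ge\rho_* .$$
*In particular, no path achieves a rate $\rho<\rho_*$. If $\rho_*>0$, DAS-DEIM fails to converge to this trajectory from almost every initial guess.*

*Proof.* Let $\mu$ attain the maximum in (2.4), and regard $\Theta(j)$ as a function of $\mathbf c(0)$. By invariance and Fubini's theorem,
$$\int\Theta(j)\,d\mu=\int_0^j\!\int\tau(\mathbf s(t),\mathbf c)\,d\mu(\mathbf c)\,dt\ge\rho_*j .$$
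The functions $\Theta(j)/j$ are uniformly bounded, so the reverse Fatou lemma gives $\int\limsup_j\Theta(j)/j\,d\mu\ge\rho_*$. Thus some $\mathbf c(0)\in\mathcal A$ has $\limsup_j\Theta(j)/j\ge\rho_*$. Apply Lemma 2(a) to its trajectory. ∎

## 4. Sharpness of the lower bound

Volume contraction alone does not give convergence, since one direction may expand while others contract. We now use sensor motion to distribute the contraction evenly over the kernel. By a *coordinate of sensor $i$* we mean a local coordinate of its position in $\Omega$.

**Assumption 2 (Two nondegenerate degrees of freedom).** No nontrivial linear combination of the modes vanishes on a nonempty open subset of $\Omega$. Moreover, at some $\mathbf s^0\in\mathcal M$ there are coordinates $\alpha$ and $\beta$ of mobile sensors $i$ and $j$, possibly with $i=j$, such that

1. the vectors $\boldsymbol\phi(s_1),\dots,\boldsymbol\phi(s_n),\partial_\alpha\boldsymbol\phi(s_i),\partial_\beta\boldsymbol\phi(s_j)$ are linearly independent, and
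2. $[(CC^\top)^{-1}]_{ij}\neq0$.

The first sentence holds for real-analytic modes. Condition 2 is automatic when $i=j$. For a single sensor and analytic modes, the assumption only asks that $\boldsymbol\phi$ and two of its partial derivatives be independent at one point.

### 4.1. Holonomy of point sensors

Write $W_0=W(\mathbf s^0)$. Let $\mathcal U\subset\mathcal M$ be any open coordinate box around $\mathbf s^0$ that is small enough for conditions 1 and 2 to hold throughout it. Transport around a loop in $\mathcal U$ based at $\mathbf s^0$ is an orthogonal map of $W_0$, called a *holonomy*. The holonomies form a group, whose closure $G$ is compact.

We call a plane $\Pi\subset W_0$ *admissible* if $G$ contains all rotations of $\Pi$, extended by the identity on $\Pi^\perp$. For a subspace $E\subset W_0$, let $G_E$ be the subgroup of $G$ fixing $E^\perp$ pointwise. We say that $E$ is *mixed* if $G_E$ is transitive on the unit sphere of $E$. Admissible planes are mixed.

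For a coordinate $\alpha$ of sensor $i$, put $\mathbf a_\alpha=P\,\partial_\alpha\boldsymbol\phi(s_i)$, and let $\mathbf b_i$ be the $i$th column of $C^+$. Then
$$\mathbf a_\alpha\in W,\qquad \mathbf b_i\perp W,\qquad \langle\mathbf b_i,\mathbf b_j\rangle=[(CC^\top)^{-1}]_{ij}.$$
Differentiating $P=I-C^+C$ gives $\partial P=-C^+(\partial C)P-(C^+(\partial C)P)^\top$. Only row $i$ of $C$ depends on $\alpha$, so

$$
\partial_\alpha P=-\mathbf b_i\mathbf a_\alpha^\top-\mathbf a_\alpha\mathbf b_i^\top. \tag{4.1}
$$

The next lemma is the usual relation between curvature and holonomy [1], evaluated for point sensors.

**Lemma 3.** *Let $\Gamma$ be the transport along a path in $\mathcal U$ from $\mathbf s^0$ to $\mathbf s$. Let $\alpha,\beta$ be any coordinates of any mobile sensors $i,j$. Suppose that, at $\mathbf s$, the vectors $\mathbf a_\alpha,\mathbf a_\beta$ are independent and $\langle\mathbf b_i,\mathbf b_j\rangle\ne0$. Then $\Gamma^{-1}\operatorname{span}\{\mathbf a_\alpha,\mathbf a_\beta\}$ is admissible.*

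*Proof.* Integrate (2.1) around a square of side $h$ in the coordinates $\alpha,\beta$, based at $\mathbf s$. In the second-order expansion, the mixed derivatives of $P$ cancel. For a suitable orientation, the transport is therefore $I+h^2X+O(h^3)$, where $X=[\partial_\alpha P,\partial_\beta P]$. By (4.1), the restriction of $X$ to $W(\mathbf s)$ is
$$\langle\mathbf b_i,\mathbf b_j\rangle\big(\mathbf a_\alpha\mathbf a_\beta^\top-\mathbf a_\beta\mathbf a_\alpha^\top\big).$$
This is a nonzero infinitesimal rotation of $\operatorname{span}\{\mathbf a_\alpha,\mathbf a_\beta\}$.

Given $\theta>0$, follow the path to $\mathbf s$, traverse the square $\lfloor\theta/h^2\rfloor$ times, and return along the path. As $h\to0$, the resulting holonomies converge to $\Gamma^{-1}e^{\theta X}\Gamma$, which therefore belongs to $G$. ∎

Rotations of two nonorthogonal planes need not generate all rotations of their sum. For example, rotations of complex lines in $\mathbb C^2$ are unitary. They do, however, act transitively on its sphere.

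**Lemma 4.** *Let $E$ be mixed, with $\dim E\ge2$, and let $\Pi$ be an admissible plane that is not orthogonal to $E$. Then $E+\Pi$ is mixed.*

*Proof.* The compact group $G_{E+\Pi}$ contains $G_E$ and the rotations $O_\theta$ of $\Pi$. It suffices to show that each of its orbits in the unit sphere of $E+\Pi$ meets $E$. Let $P_E$ be the orthogonal projection onto $E$. On a given orbit, choose $\mathbf v$ maximizing $\|P_E\mathbf v\|$. Write $\mathbf v=\mathbf x+\mathbf w$ with $\mathbf x\in E$ and $\mathbf w\perp E$, and suppose that $\mathbf w\ne0$.

Since $\mathbf w\in E+\Pi$ and $\mathbf w\perp E$, the vector $\mathbf w$ is not orthogonal to $\Pi$. Choose an orthonormal basis $\mathbf f_1,\mathbf f_2$ of $\Pi$ such that $\mathbf w$ projects to $b\mathbf f_1$ with $b>0$. The group $G_E$ fixes $\mathbf w$, and $\dim E\ge2$, so we may assume that $\mathbf x\perp\mathbf f_1$. Put $b'=\langle\mathbf x,\mathbf f_2\rangle$. Maximality gives
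$$0=\frac{d}{d\theta}\Big|_{\theta=0}\tfrac12\|P_EO_\theta\mathbf v\|^2=\langle\mathbf x,\,b\mathbf f_2-b'\mathbf f_1\rangle=bb' .$$
Thus $\mathbf x\perp\Pi$, and it follows that
$$\|P_EO_\theta\mathbf v\|^2=\|\mathbf x\|^2+b^2\|P_E(O_\theta\mathbf f_1-\mathbf f_1)\|^2 .$$
The vectors $O_\theta\mathbf f_1-\mathbf f_1$ span $\Pi$, which is not orthogonal to $E$. The last term is therefore positive for some $\theta$, contradicting maximality. Hence $\mathbf w=0$. ∎

**Theorem 2 (Transitivity of sensor holonomy).** *Under Assumption 2, the group $G$ is transitive on $\Sigma(\mathbf s^0)$, however small the box $\mathcal U$ is.*

*Proof.* Take $\alpha,\beta,i,j$ from Assumption 2. Condition 1 says that $\mathbf a_\alpha$ and $\mathbf a_\beta$ are independent. By Lemma 3, their span $\Pi_0$ at $\mathbf s^0$ is admissible. Let $E\supset\Pi_0$ be a mixed subspace of maximal dimension. By Lemma 4,

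$$
\text{every admissible plane is contained in $E$ or orthogonal to $E$.} \tag{4.2}
$$

Consider any path in $\mathcal U$ starting at $\mathbf s^0$, with transport $\Gamma_t$. The planes $\Pi_t=\Gamma_t^{-1}\operatorname{span}\{\mathbf a_\alpha,\mathbf a_\beta\}$ are admissible and depend continuously on $t$. By (4.2), $\operatorname{tr}(P_EP_{\Pi_t})$ takes only the values $0$ and $2$. It starts at $2$, so $\Pi_t\subset E$ for all $t$. In particular, $0\ne\Gamma_t^{-1}\mathbf a_\alpha\in E$.

We claim that $\Gamma_t^{-1}\mathbf a_{\gamma}\in E$ for every coordinate $\gamma$ of sensor $i$. This is clear if $\mathbf a_\gamma$ is a multiple of $\mathbf a_\alpha$. Otherwise, since $\langle\mathbf b_i,\mathbf b_i\rangle>0$, Lemma 3 shows that $\Gamma_t^{-1}\operatorname{span}\{\mathbf a_\alpha,\mathbf a_\gamma\}$ is admissible. This plane contains a nonzero vector of $E$, so (4.2) proves the claim.

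Now let $\mathbf v\in W_0$ be orthogonal to $E$, and move only sensor $i$. By the claim, $\mathbf v(t)=\Gamma_t\mathbf v$ is orthogonal to every $\mathbf a_\gamma$. It is also orthogonal to $\mathbf b_i$. Equations (2.1) and (4.1) give $\dot{\mathbf v}=0$. Thus the constant vector $\mathbf v$ stays in the kernel wherever sensor $i$ moves within $\mathcal U$.

The function $\langle\mathbf v,\boldsymbol\phi(\cdot)\rangle$ therefore vanishes on an open set, and Assumption 2 gives $\mathbf v=0$. Hence $E=W_0$. ∎

### 4.2. Periodic sensor paths

We next build one loop that equidistributes every initial error direction. The symbol $\operatorname{avg}$ denotes the mean with respect to the uniform measure on a sphere or ball.

**Lemma 5.** *Let Assumption 2 hold, let $\mathbf s^1,\dots,\mathbf s^p\in\mathcal M$, and let $0<\delta<1$. There is a piecewise smooth loop $\boldsymbol\sigma:[0,1]\to\mathcal M$ based at $\mathbf s^0$ whose transport satisfies*
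$$\Big|\int_0^1\psi(\Gamma_t\mathbf v)\,dt-\frac1p\sum_{j=1}^p\operatorname*{avg}_{\Sigma(\mathbf s^j)}\psi\Big|\le\delta$$
*for all $\mathbf v\in\Sigma(\mathbf s^0)$ and all $1$-Lipschitz functions $\psi$ on the unit sphere of $\mathbb R^m$.*

*Proof.* There are holonomies $H_1,\dots,H_l$, with repetitions allowed, such that the average over them of any $1$-Lipschitz function on $(G,\|\cdot\|_2)$ is within $\delta/2$ of its Haar integral. To find them, partition $G$ into finitely many Borel sets of small diameter, choose a holonomy near each set, and approximate the Haar weights by rational numbers.

Choose a path from $\mathbf s^0$ to each $\mathbf s^j$, with transport $\Gamma^j$. The function $H\mapsto\psi(\Gamma^jH\mathbf v)$ is $1$-Lipschitz. By Theorem 2, its Haar integral is the mean of $\psi$ over $\Sigma(\mathbf s^j)$.

For each pair $(i,j)$ in turn, traverse a loop with holonomy $H_i$, travel to $\mathbf s^j$, rest there, and then retrace both motions. Each excursion has trivial total transport. During its rest, the transported vector is $\Gamma^jH_i\mathbf v$. Give all rests equal duration, and allot a total time $\delta/4$ to the motions. Since $\psi$ has oscillation at most $2$, the motions add an error of at most $\delta/2$. ∎

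For $r>0$, define

$$
\bar\tau(\mathbf c,r)=\frac1p\sum_{j=1}^p\ \operatorname*{avg}_{\mathbf w\in W(\mathbf s^j),\ \|\mathbf w\|\le r}\tau(\mathbf s^j,\mathbf c+\mathbf w). \tag{4.3}
$$

**Proposition 1 (Error over one period).** *Let Assumption 2 hold, and fix $\mathbf s^1,\dots,\mathbf s^p\in\mathcal M$ and $\epsilon,R>0$. There are a loop $\boldsymbol\sigma$ and a time $T_0>0$ with the following property. Let $T\le T_0$, $\mathbf s(t)=\boldsymbol\sigma(t/T\bmod1)$ and $\mathbf c(0)\in\mathcal A$. If $t_0$ is a nonnegative integer multiple of $T$ and $0<r=\|\mathbf e(t_0)\|\le R$, then $\|\mathbf e\|\le2r$ on $[t_0,t_0+T]$ and*

$$
\|\mathbf e(t_0+T)\|\le r\exp\big(T[\bar\tau(\mathbf c(t_0),r)+\epsilon]\big). \tag{4.4}
$$

*If $\mathbf g$ is globally Lipschitz, one may take $R=\infty$.*

*Proof.* Let $L$ bound $\|J\|_2$ on the closed $2R$-neighborhood of $\mathcal A$, and require $e^{LT_0}<2$. By (2.3) and Grönwall's inequality, $\|\boldsymbol\eta(t)\|\le2r$ and $\|\boldsymbol\eta(t)-\boldsymbol\eta(t_0)\|\le2LTr$ during the period. The vector $\mathbf v(t)=Z(t)\boldsymbol\eta(t_0)/r$ is the transport of the unit vector $\mathbf e(t_0)/r$ along the loop, and

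$$
\|\mathbf e(t)-r\mathbf v(t)\|\le2LTr. \tag{4.5}
$$

Put $q(\mathbf c,\mathbf e)=\langle\mathbf e,\mathbf g(\mathbf c+\mathbf e)-\mathbf g(\mathbf c)\rangle$. By (2.3), $\frac{d}{dt}\|\mathbf e\|^2=2q(\mathbf c,\mathbf e)$. For $\mathbf c\in\mathcal A$ and $\|\mathbf e\|\le2R$, we have $\|\nabla_{\mathbf e}q\|\le2L\|\mathbf e\|$. Thus (4.5) yields
$$|q(\mathbf c(t),\mathbf e(t))-q(\mathbf c(t),r\mathbf v(t))|\le8L^2Tr^2.$$

We also have
$$|q(\mathbf c(t),r\mathbf v(t))-q(\mathbf c(t_0),r\mathbf v(t))|\le\omega(T)r^2,$$
where $\omega(T)\to0$ as $T\to0$, independently of the trajectory and of $r\le R$. Indeed, $\|\mathbf c(t)-\mathbf c(t_0)\|\le T\max_{\mathcal A}\|\mathbf g\|$. For bounded $r$, the estimate follows from the identity $q(\mathbf c,\mathbf e)=\int_0^1\langle\mathbf e,J(\mathbf c+\theta\mathbf e)\mathbf e\rangle\,d\theta$ and the uniform continuity of $J$ on compact sets. If $\mathbf g$ is globally Lipschitz and $r\ge1$, the left side is at most $2L\|\mathbf c(t)-\mathbf c(t_0)\|r^2$.

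It remains to average $\psi(\mathbf w)=q(\mathbf c(t_0),r\mathbf w)/r^2$, which is $2L$-Lipschitz on the unit ball. On $\Sigma(\mathbf s^j)$, it is the normal component of the vector field
$$\mathbf w\mapsto r^{-1}P(\mathbf s^j)\big[\mathbf g(\mathbf c(t_0)+r\mathbf w)-\mathbf g(\mathbf c(t_0))\big],\qquad\mathbf w\in W(\mathbf s^j).$$
This field has divergence $k\tau(\mathbf s^j,\mathbf c(t_0)+r\mathbf w)$, and the unit sphere has area $k\omega_k$. The divergence theorem gives
$$\frac1p\sum_{j=1}^p\operatorname*{avg}_{\Sigma(\mathbf s^j)}\psi=\bar\tau(\mathbf c(t_0),r).$$

With the loop from Lemma 5, we conclude that
$$\|\mathbf e(t_0+T)\|^2\le r^2\Big(1+2T\big[\bar\tau(\mathbf c(t_0),r)+2L\delta+8L^2T+\omega(T)\big]\Big).$$
Choose $\delta$ and $T_0$ so that the last three terms in the bracket sum to at most $\epsilon$, and use $1+x\le e^x$. ∎

### 4.3. The optimal rate

**Theorem 3 (Sharpness).** *Let Assumption 2 hold, and let $\rho_*<\rho<0$.*

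*(i) Some periodic sensor path achieves the rate $\rho$.*

*(ii) If $\mathbf g$ is a polynomial of degree at most two, then for every finite radius some periodic path achieves the rate $\rho$ with that radius.*

*(iii) If $\mathbf g$ is globally Lipschitz and $\sup_{\mathbf c\in\mathbb R^m}\tau(\mathbf s^1,\mathbf c)<\rho$ for some $\mathbf s^1\in\mathcal M$, then some periodic path achieves the rate $\rho$ with infinite radius.*

*Proof.* (i) Put $\epsilon=(\rho-\rho_*)/5$. Let $\mathcal P$ be the closed convex hull of $\{P(\mathbf s):\mathbf s\in\mathcal M\}$, and let $\mathcal J=\{\int J\,d\mu:\mu\in\mathcal I\}$. Both are compact convex sets of matrices. By von Neumann's minimax theorem,
$$\rho_*=\max_{A\in\mathcal J}\min_{Q\in\mathcal P}\frac{\operatorname{tr}(QA)}k=\min_{Q\in\mathcal P}\max_{A\in\mathcal J}\frac{\operatorname{tr}(QA)}k .$$
Approximate a minimizing $Q$ by an average $\frac1p\sum_jP(\mathbf s^j)$, with repetitions allowed. For a good enough approximation, the continuous function $h(\mathbf c)=\frac1p\sum_j\tau(\mathbf s^j,\mathbf c)$ satisfies $\int h\,d\mu\le\rho_*+\epsilon$ for all $\mu\in\mathcal I$.

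There is then a constant $K_0\ge0$ such that

$$
\int_0^th(\mathbf c(t'))\,dt'\le(\rho_*+2\epsilon)t+K_0 \tag{4.6}
$$

for all $t\ge0$ and all trajectories in $\mathcal A$. The argument is standard (cf. [20]). If no such constant existed, there would be trajectory segments of lengths tending to infinity on which the mean of $h$ exceeds $\rho_*+2\epsilon$. A weak-∗ limit point of their empirical measures would be an invariant measure with $\int h\,d\mu\ge\rho_*+2\epsilon$, a contradiction.

Choose $R>0$ such that

$$
\bar\tau(\mathbf c,r)\le h(\mathbf c)+\epsilon\qquad\text{for }\mathbf c\in\mathcal A,\quad 0<r\le R. \tag{4.7}
$$

Take the loop from Proposition 1. Choose $T\le T_0$ so small that $h(\mathbf c(t))$ varies by at most $\epsilon$ over any time interval of length $T$, for all trajectories in $\mathcal A$.

A zero error stays zero. Otherwise, as long as the errors at times $0,T,\dots,(j-1)T$ have norm at most $R$, estimates (4.4), (4.7) and (4.6) give
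$$\log\frac{\|\mathbf e(jT)\|}{\|\mathbf e(0)\|}\le\int_0^{jT}h(\mathbf c(t))\,dt+3\epsilon jT\le\rho jT+K_0 .$$
If $\|\mathbf e(0)\|<Re^{-K_0}$, induction shows that this holds for all $j$. Within a period, the error at most doubles. Thus the rate $\rho$ is achieved with radius $Re^{-K_0}$ and constant $K=2e^{K_0-\rho T}$.

(ii) Now $\tau$ is affine in $\mathbf c$, so its average over a ball is its value at the center. Hence $\bar\tau(\mathbf c,r)=h(\mathbf c)$, and (4.7) holds for every $R$. Since $K_0$ does not depend on $R$, the radius can be made arbitrarily large.

(iii) Apply Proposition 1 with $p=1$, $R=\infty$ and $\epsilon=\rho-\sup_{\mathbf c}\tau(\mathbf s^1,\mathbf c)$. Each period multiplies the norm of the error by at most $e^{\rho T}$. ∎

Theorems 1 and 3 together give the characterization we were seeking.

**Corollary 1 (Necessary and sufficient condition).** *Under Assumption 2, some sensor path achieves a negative rate if and only if $\rho_*<0$. In that case, $\rho_*$ is the infimum of the achievable rates.*

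**Corollary 2 (One sensor for volume-contracting systems).** *Let $n=1$ and $\mathcal M=\Omega$, so that $\boldsymbol\phi$ vanishes nowhere. Then*
$$\rho_*\le\frac1m\max_{\mu\in\mathcal I}\int\operatorname{div}\mathbf g\,d\mu .$$
*In particular, if Assumption 2 holds and $\operatorname{div}\mathbf g<0$ on $\mathcal A$, one sensor on a periodic path achieves a negative rate.*

*Proof.* Here $P=I-\boldsymbol\phi\boldsymbol\phi^\top/\|\boldsymbol\phi\|^2$. By orthonormality, $\|\boldsymbol\phi\|^2d\lambda/m$ is a probability measure under which $P$ has mean $\frac km I$. Bound the infimum in (2.4) by the average with respect to this measure. The last statement follows from Theorem 3(i). ∎

### 4.4. Slow or one-dimensional motion may not suffice

Suppose that a fixed placement is unstable at an equilibrium. We show that repairing it within a patch of small radius $r$ requires two degrees of freedom and a speed of order at least $1/r$. Distances and speeds are measured in a fixed coordinate chart.

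**Proposition 2.** *Let $\mathbf c_*\in\mathcal A$ be an equilibrium, and let $Z_*$ be a kernel matrix at $\mathbf s^*\in\mathcal M$. Suppose that $B=Z_*^\top J(\mathbf c_*)Z_*$ has an eigenvalue with positive real part. There is $\kappa>0$ such that a path staying within distance $r\le\kappa$ of $\mathbf s^*$ achieves no negative rate if either*

*(a) $r\sup_t\|\dot{\mathbf s}(t)\|\le\kappa$, or*

*(b) $\dim\mathcal M=1$.*

*In particular, the fixed placement $\mathbf s^*$ achieves no negative rate.*

*Proof.* Choose $\gamma>0$ such that $B-\gamma I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. The inertia theorem [18] provides a symmetric matrix $X$ for which
$$X(B-\gamma I)+(B-\gamma I)^\top X$$
is positive definite. It also states that $X$ has as many positive eigenvalues as $B-\gamma I$ has in the right half-plane, hence at least one.

Let $Y(\mathbf s)$ be a smooth family of kernel matrices near $\mathbf s^*$, with $Y(\mathbf s^*)=Z_*$. In case (a), take $Y=PZ_*(Z_*^\top PZ_*)^{-1/2}$. Then $Y^\top\partial_\alpha Y=0$ at $\mathbf s^*$, so $\|\dot Y^\top Y\|_2=O(r\|\dot{\mathbf s}\|)$. In case (b), define $Y$ by transport along the coordinate interval, so that $\dot Y^\top Y=0$.

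Take $\mathbf c(t)\equiv\mathbf c_*$. The vector $\boldsymbol\zeta=Y^\top\mathbf e$ satisfies
$$\dot{\boldsymbol\zeta}=\Big(\dot Y^\top Y+\int_0^1Y^\top J(\mathbf c_*+\theta\mathbf e)Y\,d\theta\Big)\boldsymbol\zeta .$$
For sufficiently small $\kappa$ and $\delta$, the matrix in parentheses is as close to $B$ as we wish while $\|\mathbf e\|\le\delta$. Then $V=\boldsymbol\zeta^\top X\boldsymbol\zeta$ satisfies $\dot V\ge2\gamma V$. Every solution with $V(0)>0$ must leave the ball of radius $\delta$. Such solutions start arbitrarily close to zero, which is incompatible with Definition 1. ∎

**Remark 2.** Theorem 3 is false with only one degree of freedom. Consider $u_t=u_{xx}+u/2$ on the circle, with $\mathcal A=\{0\}$ and modes $1,\sqrt2\cos x,\sqrt2\sin x$. For one sensor at any position, $B$ has eigenvalues $1/6$ and $-1/2$, so $\rho_*=-1/6$. Nevertheless, by Proposition 2(b), no path in a sufficiently short arc achieves a negative rate.

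## 5. Examples

### 5.1. Navier–Stokes equations on the sphere

Let $\Omega$ be the unit sphere with normalized area measure. Consider the vorticity equation
$$u_t+\{\Delta^{-1}u,\,u+f_c\}=\nu\Delta u+F,$$
where $\{\cdot,\cdot\}$ is the Poisson bracket, $f_c$ is the Coriolis parameter and $F$ is a steady forcing. Let $\mathbf g$ be its Galerkin truncation to the spherical harmonics of degrees $1,\dots,\Lambda$, so that $m=\Lambda(\Lambda+2)$. Let $\mathcal A$ be any nonempty compact invariant set, for instance the global attractor when $\nu>0$.

**Corollary 3.** *Let one vorticity sensor move in any nonempty connected open subset $\mathcal M$ of the sphere. Then*
$$\rho_*=-\nu\,\frac{m+1}{2}.$$
*If $\nu>0$, every rate in $(\rho_*,0)$ is achieved, with any prescribed finite radius, by a periodic path. No rate below $\rho_*$ is achieved. If $\nu=0$, then for every path and every trajectory in $\mathcal A$, DAS-DEIM fails to converge from almost every initial guess.*

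*Proof.* The field $K_x=\sum_j\phi_j(x)\phi_j$ has coefficient vector $\boldsymbol\phi(x)$. By the addition theorem, it is invariant under rotations about $x$. The same theorem gives $\|\boldsymbol\phi(x)\|^2=m$ and
$$-\langle K_x,\Delta K_x\rangle=\sum_{\ell=1}^{\Lambda}(2\ell+1)\ell(\ell+1)=\frac{m(m+1)}2 .$$
At any state $u$,
$$\boldsymbol\phi(x)^\top J\boldsymbol\phi(x)=\big\langle K_x,\ \nu\Delta K_x-\{\Delta^{-1}u,K_x\}-\{\Delta^{-1}K_x,u+f_c\}\big\rangle .$$
The form $\int a\{b,c\}\,d\lambda$ is alternating, so the first bracket contributes zero. The second also contributes zero, because $K_x$ and $\Delta^{-1}K_x$ are both functions of the distance to $x$, and their bracket vanishes.

Thus $\boldsymbol\phi(x)^\top J\boldsymbol\phi(x)=-\nu m(m+1)/2$. Integrating in $x$ shows that $\operatorname{tr}J$ has the same value. At every position and every state,
$$\tau=\frac1{m-1}\Big(\operatorname{tr}J-\frac{\boldsymbol\phi^\top J\boldsymbol\phi}{m}\Big)=-\nu\,\frac{m+1}2 .$$

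The modes are analytic, and their span contains the three Cartesian coordinates. Since $x$ and two coordinate tangent vectors are independent in $\mathbb R^3$, Assumption 2 holds everywhere. The claims follow from Theorem 1, Theorem 3(ii) and Lemma 2(b). ∎

With a single mobile sensor, the optimal rate therefore improves linearly with the number of modes, regardless of the forcing.

### 5.2. A reaction–diffusion equation

Consider $u_t=\nu\Delta u+a\sin u$ on the sphere, with $a,\nu>0$. Truncate it to degrees $0,\dots,\Lambda$ with $\Lambda\ge1$, so that $m=(\Lambda+1)^2$. Let $\mathcal A$ be a compact invariant set containing $0$, and let one sensor move in any connected open patch.

The vector field is globally Lipschitz. Its Jacobian is symmetric, and $J(\mathbf c)\preceq J(0)$ because $\cos u\le1$. The calculation of section 5.1 gives
$$\tau(x,\mathbf c)\le\tau(x,0)=a-\nu\,\frac{m-1}2 .$$
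The point mass at $0$ is invariant, so the right side equals $\rho_*$. By Theorems 1 and 3(iii), one mobile sensor can achieve a negative rate **if and only if** $m>1+2a/\nu$. In that case, it can do so from all initial guesses.

Suppose instead that the sensors are fixed and are fewer than the modes with $\nu\ell(\ell+1)<a$. The kernel then meets the span of these modes nontrivially, so $Z^\top J(0)Z$ has a positive eigenvalue. By Proposition 2, no negative rate is achieved. When $a/\nu$ is just below $(m-1)/2$, at least $(1/2-o(1))m$ fixed sensors are therefore needed as $m\to\infty$.

### 5.3. Lorenz96 system

Consider
$$\dot u_i=(u_{i+1}-u_{i-2})u_{i-1}-u_i+F,\qquad i\in\mathbb Z/N\mathbb Z,$$
with $N\ge7$ and $F>0$, and let $\mathcal A$ be its global attractor. Place the sites at $x_i=2\pi i/N$ on the circle. As modes, take the $m=N$ trigonometric cardinal functions, which satisfy $\phi_j(x_i)=\delta_{ij}$. A sensor between two sites reads the trigonometric interpolant of the state.

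**Corollary 4.** *(a) Let two sensors move in arbitrarily short disjoint open arcs around $x_1$ and $x_2$. Every rate in $(-1,0)$ is achieved, with any prescribed finite radius, by a periodic path.*

*(b) If $n$ sensors fixed at sites achieve a negative rate, then*
$$n\ge\frac N3\Big(1-\frac{16}{3F}\Big).$$

*Proof.* (a) All diagonal entries of $J$ equal $-1$. Hence $\tau((x_1,x_2),\cdot)\equiv-1$ and $\rho_*\le-1$.

The modes are analytic, and their span contains all trigonometric polynomials of degree at most two. Such polynomials can have arbitrary values and first derivatives at two distinct points. This gives the rank condition and condition 1 of Assumption 2. At $s_1=x_1$, the off-diagonal entry of the $2\times2$ matrix $CC^\top$ is $\phi_1(s_2)$. It is nonzero for $s_2\ne x_2$ close to $x_2$, which gives condition 2. Apply Theorem 3(ii).

(b) At the equilibrium $u_i\equiv F$, the Jacobian is $-I+FM$, where $(M\mathbf v)_i=v_{i+1}-v_{i-2}$. Let $M_0$ be the principal submatrix of $M$ on the unobserved sites. Then $\operatorname{tr}M_0=0$ and $\|M_0\|_2\le2$.

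Since $N\ge7$, a closed walk of three steps from $\{+1,-2\}$ consists of two steps $+1$ and one step $-2$. Each triple of consecutive unobserved sites therefore contributes $-3$ to $\operatorname{tr}M_0^3$, and there are no other contributions. There are at least $N-3n$ such triples, so
$$-\operatorname{tr}M_0^3\ge3(N-3n).$$

By Proposition 2, every eigenvalue $a+\mathrm ib$ of $M_0$ has $a\le1/F$. Write $a_\pm=\max\{\pm a,0\}$. Since $a^2+b^2\le4$,
$$-\operatorname{Re}(a+\mathrm ib)^3=a(3b^2-a^2)\le12a_++4a_- .$$
The trace of $M_0$ is zero, so summing over the eigenvalues gives $\sum a_-=\sum a_+\le N/F$. Hence $3(N-3n)\le16N/F$. ∎

At $F=8$, the number of sensors fixed at sites must thus be at least $N/9$, while $2N/3$ suffice when $3$ divides $N$ [14]. Two mobile sensors suffice for every $N\ge7$. This does not conflict with the one-sensor experiment in [9], which uses $F=2$ and a five-mode basis fitted to a particular solution.

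## 6. Conclusions

With exact data and an attractor in the span of the modes, no prescribed sensor path gives DAS-DEIM a rate below $\rho_*$. With two nondegenerate degrees of freedom, periodic paths approach this value whenever it is negative. Sensor motion cannot add volume contraction, but it can share the available contraction equally among all directions of the kernel.

Several questions remain open. We have no useful upper bound on the sensor speed, and the best rate under a speed limit is unknown. Noise deserves attention, because the last term of (2.2) multiplies the data by the sensor velocity. We have not treated truncation error, or sensors that jump between locations. Finally, Lemma 2 holds for each path and trajectory separately, so it also constrains paths steered by the observations. For such paths, the optimal rate may differ from (2.4).
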